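# Stabilization of Coupled Parabolic Systems by a Dynamic Extension Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic controllers for coupled diffusion-reaction systems have recently been built from two parts: an extension that prolongs the spatial domain, and a backstepping feedback of the extended state. This paper asks what the extension can do without the feedback. We show that every linear diffusion-reaction system on an interval with at least two components can be stabilized at any rate by attaching a diffusion-reaction layer. The length and the diffusion coefficients of the layer are prescribed, and only its reaction matrix is designed. For one component, the statement is false. For a layer of small length $\delta$, reaction coefficients of order $\delta^{-2}\ln^2(1/\delta)$ suffice. This order is optimal for nondegenerate plants at rates beyond the reach of static boundary conditions. If a reference input is distributed over the layer, decoupled input-output behavior can also be achieved up to any tolerance.

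**Keywords:** Dynamic extensions, parabolic systems, control by interconnection, distributed-parameter systems

## I. INTRODUCTION

Backstepping stabilizes coupled diffusion-reaction systems by feeding back weighted integrals of the state. Designs are available for constant coefficients [1] and for distinct, spatially varying diffusion coefficients [2], [3]. Building on the hyperbolic design in [4], Gehring, Schwämmle, Irscheid and Deutscher [5] added a second ingredient. They prolong the plant by further diffusion equations, joined to it through the boundary value and the flux, and apply backstepping to the prolonged system. This yields stabilization for arbitrary coupling at the unactuated boundary, as well as input-output decoupling. They observe that the dynamics of the extension is a design parameter and leave its use open.

We ask whether this parameter can replace the feedback altogether. In other words, *is every unstable diffusion-reaction system a piece of a stable one?*

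Experience with scalar equations suggests a negative answer, because enlarging the domain cannot remove an unstable Dirichlet mode. Known results do not settle the question for systems. Pointwise proportional feedback on a subdomain stabilizes if the uncontrolled remainder is thin enough [6]. Arbitrary rates from a small subdomain are obtained with nonlocal feedback, see, e.g., [7]. A heat equation attached at the boundary can damp a conservative plant [8], whereas for an unstable parabolic plant it has been combined with backstepping [9]. Finite-dimensional and observer-based compensators [10], [11] do stabilize unstable plants, but they are not required to be a piece of medium with only local interactions.

We prove that the answer is positive as soon as there are two components, for any decay rate and any length of the extension (Theorem 1). For nondegenerate plants and sufficiently high rates, we determine the exact order of the reaction coefficients that a thin extension needs (Theorem 2). Finally, with a distributed reference input, the decoupled transfer matrix of [5] can be approximated uniformly (Theorem 3). To our knowledge, these results are new.

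Several ingredients are classical. The reduction to a single loop follows the idea of Brasch and Pearson [12], and the auxiliary compensator comes from the factorization approach [13]. Fusco [14] and Carvalho and Pereira [15] obtained tridiagonal ordinary differential equations (ODEs) as limits of scalar parabolic equations with well-mixed cells and barriers. There, neighboring cells are coupled by diffusion, and hence with a positive sign. The new step is to stagger the cells over two components and to couple them by reaction, which removes the sign restriction.

*Notation:* We write $\mathrm e_i$ for the $i$th unit vector, $\mathbf 1_J$ for an indicator function, and $\operatorname{adj}$ for the adjugate. The $L_2$ norm is $\|\cdot\|$, and $\|\cdot\|_\infty$ is the supremum of the Euclidean or spectral norm $|\cdot|$. Primes denote spatial derivatives. The constant $C$ may change from line to line.

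## II. SYSTEM DESCRIPTION AND OBJECTIVE

### A. System Definition

The plant is

$$
\begin{aligned}
\partial_t x(z,t)&=\Lambda(z)\partial_z^2x(z,t)+A(z)x(z,t),\qquad z\in(0,1),\\
\partial_zx(0,t)&=Q_0x(0,t),\\
\partial_zx(1,t)&=Q_1x(1,t)+u(t),
\end{aligned}\tag{1}
$$

with $x(z,t),u(t)\in\mathbb R^n$ and arbitrary $Q_0,Q_1\in\mathbb R^{n\times n}$. The real matrices $A$, $\Lambda=\operatorname{diag}(\lambda_i)$ and $\Lambda^{-1}$ are bounded and measurable, with $\lambda_i>0$. The $\lambda_i$ may coincide or cross.

An *extension of length* $\delta>0$ is a system

$$
\begin{aligned}
\partial_tw(z,t)&=\bar\Lambda\partial_z^2w(z,t)+B(z)w(z,t),\qquad z\in(1,1+\delta),\\
w(1,t)&=x(1,t),\qquad u(t)=\Gamma\partial_zw(1,t),\\
\partial_zw(1+\delta,t)&=0.
\end{aligned}\tag{2}
$$

The constant positive diagonal matrices $\bar\Lambda=\operatorname{diag}(\bar\lambda_i)$ and $\Gamma=\operatorname{diag}(\gamma_i)$ are given. Only the real, bounded, measurable $n\times n$ matrix $B$ is designed.

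The interface conditions have the form used in [5, Sec. III-C]. In contrast to [5], all $n$ components are prolonged over a common interval, and the outer input is zero. For $\Gamma=I$ and $Q_1=0$, the system (1), (2) is simply an uncontrolled diffusion-reaction system on $[0,1+\delta]$.

Equip $L_2(0,1+\delta)^n$ with the weight $\Lambda^{-1}$ on the plant and $\Gamma\bar\Lambda^{-1}$ on the extension. Then (1), (2) is associated with a form on $H^1(0,1+\delta)^n$ with principal part $\|x'\|^2+\|\Gamma^{1/2}w'\|^2$. The remaining terms are bounded by a multiple of the squared supremum norm. Hence the system operator has compact resolvent and generates an analytic semigroup.

Fix $\omega>0$ and put $\Pi=\{s\in\mathbb C:\operatorname{Re}s\ge-\omega\}$. We call the system *$\omega$-stable* if it has no eigenvalue in $\Pi$. In that case, the norm of the semigroup is at most $Ce^{-\omega t}$.

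### B. Symmetric Extensions

Suppose that $\Lambda^{-1}A$, $Q_0$, $Q_1$ and $\Gamma\bar\Lambda^{-1}B$ are symmetric, as is always the case for $n=1$. Then the system operator is self-adjoint. Take the leading eigenfunction of the plant with the boundary condition $x(1)=0$, extend it by zero, and insert it into the Rayleigh quotient. This shows that the largest eigenvalue of (1), (2) is at least the largest eigenvalue of that Dirichlet problem.

For example, no scalar extension stabilizes

$$
\partial_tx=\partial_z^2x+ax,\qquad \partial_zx(0,t)=0,\qquad a\ge\pi^2/4. \tag{3}
$$

### C. General Extensions

Our objective is to overcome this obstruction for $n\ge2$ by a nonsymmetric design. It has four steps:

1. A static boundary gain makes every mode controllable and observable through the first component.
2. This single loop is stabilized by a tridiagonal ODE.
3. The gain and the ODE are encoded in $B(z)$.
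4. A compactness argument excludes all eigenvalues of (1), (2) from $\Pi$.

## III. DESIGN OF THE EXTENSION

### A. Preliminary Boundary Gain

Let $X(z,s)$ solve $\Lambda X''=(sI-A)X$ with $X(0,s)=I$ and $X'(0,s)=Q_0$. Define

$$
N(s)=X(1,s),\qquad D(s)=X'(1,s)-Q_1X(1,s).
$$

These matrices map $x(0)$ to $x(1)$ and $u$, respectively. They are entire and real for real $s$. Gronwall's inequality, applied to $(X,X'/\sqrt{1+|s|})$, bounds them by $Ce^{C\sqrt{|s|}}$. By uniqueness for the Cauchy problem at $z=1$, the matrix $\binom{N(s)}{D(s)}$ has rank $n$ for every $s$.

**Lemma 1 (High frequencies).** *Let $K\in\mathbb R^{n\times n}$. There are $r_0,C>0$ such that the following holds for $s\in\Pi$ with $|s|\ge r_0$. The matrix $N(s)$ is invertible, and*

$$
\|X(\cdot,s)c\|_\infty\le C|s|^{-1/2}\,\big|\big(D(s)-KN(s)+YN(s)\big)c\big|
$$

*for all $c\in\mathbb C^n$ and all diagonal $Y$ with entries of the form $a+b(s+\omega)$, $a,b\ge0$.*

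*Proof.* Put $x=Xc$, $\tilde u=(D-KN+YN)c$ and $\sigma=s+\omega$. Integration by parts gives

$$
\sigma\|\Lambda^{-1/2}x\|^2+\|x'\|^2+x(1)^*Yx(1)=x(1)^*\tilde u+O(\|x\|_\infty^2),
$$

uniformly in $s$ and $Y$. Since $\operatorname{Re}\sigma\ge0$, we have $|a+b\sigma|\ge(a+b|\sigma|)/\sqrt2$ for $a,b\ge0$. Combine this with Agmon's inequality $\|x\|_\infty^2\le\|x\|^2+2\|x\|\|x'\|$. For $|\sigma|\ge1$, the left side then has modulus at least $C^{-1}|\sigma|^{1/2}\|x\|_\infty^2$.

For large $|s|$, the error term is absorbed and the estimate follows. If $Nc=x(1)=0$, the same identity gives $x=0$. ∎

Under $u=Kx(1)+\mathrm e_1\tilde u_1$, the transfer function from $\tilde u_1$ to $x_1(1)$ is $\nu/d$, where

$$
d=\det(D-KN),\qquad \nu=\mathrm e_1^\top N\operatorname{adj}(D-KN)\,\mathrm e_1 .
$$

**Lemma 2 (Single loop).** *For almost every $K\in\mathbb R^{n\times n}$, the functions $d$ and $\nu$ have no common zero.*

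*Proof.* By Lemma 1, $\det N$ has at most countably many zeros. At each of them, $d$ is a nonzero polynomial in $K$, because $\binom ND$ has rank $n$. For almost every $K$, therefore, $d$ vanishes at none of them.

On the connected set $\Omega=\{\det N\ne0\}$, let $Z_j(s)$ be the trailing $j\times j$ block of $DN^{-1}-K$. Put $\pi_j=\det Z_j$ and $\pi_0=1$. Then $d=\pi_n\det N$ and $\nu=\pi_{n-1}\det N$. Evaluation at one point shows that $\pi_j\not\equiv0$ for almost every $K$.

We claim that, for almost every $K$, the functions $\pi_j$ and $\pi_{j-1}$ have no common zero in $\Omega$. This is trivial for $j=1$. Fix a trailing $j\times j$ block of $K$ for which the claim holds and $\pi_j\not\equiv0$. At each of the countably many zeros $s_0$ of $\pi_j$,

$$
\pi_{j+1}(s_0)=-a^\top\operatorname{adj}(Z_j(s_0))\,b,
$$

where $a^\top$ and $b$ are the row and column bordering $Z_j(s_0)$ in $Z_{j+1}(s_0)$. The adjugate has the entry $\pi_{j-1}(s_0)\ne0$. Thus $\pi_{j+1}(s_0)$ is a nonzero polynomial in the new entries of $K$, and it vanishes only on a null set. The exceptional sets are $\sigma$-compact, so Fubini's theorem completes the induction. ∎

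We fix such a $K$.

### B. Tridiagonal Compensator

For a real tridiagonal matrix $F=(F_{kl})_{k,l=0}^m$ with $F_{00}=0$, consider the compensator

$$
u=Kx(1,t)+\mathrm e_1F_{01}\xi_1,\qquad
\dot\xi_k=\sum_{l=0}^mF_{kl}\xi_l\quad(1\le k\le m),\qquad \xi_0:=x_1(1,t). \tag{4}
$$

**Lemma 3.** *There are $m\ge1$ and $F$ such that (1), (4) has no eigenvalue in $\Pi$.*

*Proof.* Let $h=s+\omega+1$. The map $1/h$ sends $\Pi\cup\{\infty\}$ onto a closed disc. Hence the functions that are continuous on $\Pi\cup\{\infty\}$ and holomorphic inside form a copy $\mathcal D$ of the disc algebra. Polynomials in $1/h$ are dense in $\mathcal D$, and any two elements without a common zero satisfy a Bézout identity [16].

By Lemma 1, $d$ has finitely many zeros in $\Pi$, and $\nu/d\to0$ at infinity in $\Pi$. Let $q$ be the real monic polynomial with these zeros, counted with multiplicity. Then $V=q/(d\,h^{\deg q})$ is holomorphic and zero-free on $\Pi$. The functions $Vd$ and $V\nu/h$ belong to $\mathcal D$, and $Vd=1$ at infinity. By Lemma 2, they have no common zero, so

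$$
aVd-bV\nu/h=1
$$

for some $a,b\in\mathcal D$. After symmetrization, $a$ and $b$ are real on the real axis. Approximating them by real polynomials in $1/h$ gives $m\ge1$ and real polynomials $\alpha,\beta$ with $\deg\alpha\le m$, $\deg\beta<m$ and

$$
\sup_\Pi\big|h^{-m}V(\alpha d-\beta\nu)-1\big|<\tfrac12 .
$$

Evaluation at infinity shows that $\deg\alpha=m$.

This inequality survives small changes of the coefficients of $\alpha$ and $\beta$. We may therefore assume the generic situation in which Euclid's algorithm for $(\alpha,\beta)$ has $m$ quotients of degree one. Then

$$
\frac\beta\alpha=\cfrac{b_1}{s-a_1-\cfrac{b_2}{\ddots-\cfrac{b_m}{s-a_m}}}
$$

with real $a_k$ and real $b_k\ne0$. Rescale $(\alpha,\beta)$ so that $\alpha$ is monic, and set $F_{kk}=a_k$, $F_{k-1,k}=b_k$ and $F_{k,k-1}=1$ for $1\le k\le m$.

The ODE in (4) has characteristic polynomial $\alpha$, and its transfer function from $\xi_0$ to $F_{01}\xi_1$ is $\beta/\alpha$. Hence the characteristic determinant of (1), (4) is

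$$
\alpha\det\Big(D-KN-\tfrac\beta\alpha\mathrm e_1\mathrm e_1^\top N\Big)=\alpha d-\beta\nu,
$$

which has no zero in $\Pi$. ∎

The products $F_{k-1,k}F_{k,k-1}=b_k$ may be negative. This is why the realization needs a second component.

### C. Staggered Cells

Let $n\ge2$. For $0<\varepsilon\le1/2$, use the coordinate $\theta=(z-1)/\varepsilon$. Put $\Theta=2m+4$ and assume $\Theta\varepsilon\le\delta$.

For $0\le k\le m$, assign the interval $I_k=[2k,2k+3]$ to the component $i_k$, where $i_k=1$ for even $k$ and $i_k=2$ for odd $k$. We call $I_1,\dots,I_m$ *cells*. The *lead* of component $i$ is $L_1=I_0$ for $i=1$ and $L_i=[0,1]$ for $i\ge2$. The lead and the cells of a component are its *plateaus*. Consecutive intervals $I_k$ overlap, while successive plateaus of one component are at distance one:

```
θ             0   1   2   3   4   5   6   7   8   9
component 1   [--- I0 ----]   [--- I2 ----]   [--- I4 ...
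component 2   [L2-]   [--- I1 ----]   [--- I3 ----]
```

Choose smooth functions $\psi_i$ on $[0,\infty)$, independent of $\varepsilon$, such that:

- $\psi_i=0$ on the lead and $\psi_i=1$ on the cells of component $i$;
- $\psi_i=-4$ at distance at least $1/4$ from all plateaus of component $i$;
- $\psi_i$ is strictly monotone on each remaining interval.

For each plateau $P$, fix a smooth cutoff $g_P$ that equals one within distance $1/4$ of $P$ and zero at distance at least $1/2$. Its derivative is supported where the corresponding $\psi_i$ equals $-4$.

Let $\mu_0=1$ and $\mu_k=3\gamma_{i_k}/\bar\lambda_{i_k}$ for $k\ge1$, and define

$$
H(\theta)=K\mathbf 1_{[0,1]}(\theta)+\sum_{|k-l|\le1}\mu_kF_{kl}\frac{\mathbf 1_{I_k\cap I_l}(\theta)}{|I_k\cap I_l|}\,\mathrm e_{i_k}\mathrm e_{i_l}^\top .
$$

The entry $H_{ij}$ is supported where a plateau of component $i$ meets a plateau of component $j$. With $\Phi=\operatorname{diag}(\varepsilon^{-\psi_i/2})$, the reaction matrix of the extension is

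$$
B=-\bar\Lambda\Phi^{-1}\partial_z^2\Phi+\frac1\varepsilon\bar\Lambda\Gamma^{-1}\Phi^{-1}H\Phi^{-1}-\frac1\varepsilon\mathbf 1_{\{\theta>\Theta\}}I. \tag{5}
$$

The diagonal entries of $\Phi^{-1}\partial_z^2\Phi$ are $\varepsilon^{-2}\big(\tfrac14\psi_i'^2\ln^2\tfrac1\varepsilon+\tfrac12\psi_i''\ln\tfrac1\varepsilon\big)$. Moreover, $\Phi_{ii}\ge1$ on the plateaus of component $i$. Consequently,

$$
\|B\|_\infty\le C\varepsilon^{-2}\ln^2(1/\varepsilon). \tag{6}
$$

Now substitute $w=\Phi f$. This is the Hopf-Cole transformation of [3], [5], used here to create advection instead of removing it. It turns (2) into

$$
\rho_i\partial_tf_i=\partial_\theta(\kappa_i\partial_\theta f_i)+(Hf)_i-\varepsilon^{-1}\mathbf 1_{\{\theta>\Theta\}}\rho_if_i,\qquad 0<\theta<\delta/\varepsilon,
$$

where

$$
\rho_i=\gamma_i\bar\lambda_i^{-1}\varepsilon^{1-\psi_i},\qquad \kappa_i=\gamma_i\varepsilon^{-1-\psi_i}. \tag{7}
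$$

The boundary conditions become $f(0)=x(1)$, $u_i=(\kappa_if_i')(0)$ and $f'(\delta/\varepsilon)=0$. Thus plateaus conduct well, the gaps between them insulate, and only the cells retain a capacity as $\varepsilon\to0$.

### D. Closed-Loop Stability

**Theorem 1 (Stabilization by extension).** *Let $n\ge2$. For every plant (1), all positive diagonal $\bar\Lambda,\Gamma$, and all $\omega,\delta>0$, there is a real bounded $B$ for which (1), (2) is $\omega$-stable. For $\delta\le1/2$, one can achieve*

$$
\|B\|_\infty\le C\delta^{-2}\ln^2(1/\delta)
$$

*with $C$ independent of $\delta$.*

*Proof.* We show that there is $\varepsilon_0\in(0,1/2]$ such that (5) gives $\omega$-stability whenever $\varepsilon\le\varepsilon_0$ and $\Theta\varepsilon\le\delta$. The theorem then follows from (6) with $\varepsilon=\min(\varepsilon_0,\delta/\Theta)$.

Suppose otherwise. Along a sequence $\varepsilon\to0$, with lengths $\delta\ge\Theta\varepsilon$, there are eigenvalues $s\in\Pi$ and eigenfunctions $(x,f)$ normalized by

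$$
\|\Lambda^{-1/2}x\|^2+\sum_i\int\rho_i|f_i|^2\,\mathrm d\theta=1. \tag{8}
$$

For all $H^1$ functions $(y,g)$ with $g(0)=y(1)$, they satisfy

$$
\begin{aligned}
&\int_0^1\big(s\,y^*\Lambda^{-1}x+y'^*x'\big)\mathrm dz+\sum_i\int\Big(\kappa_if_i'\bar g_i'+\big(s+\varepsilon^{-1}\mathbf 1_{\{\theta>\Theta\}}\big)\rho_if_i\bar g_i\Big)\mathrm d\theta\\
&\qquad=\ell(x,y)+\int g^*Hf\,\mathrm d\theta,
\end{aligned}\tag{9}
$$

where $\ell(x,y)=\int_0^1y^*\Lambda^{-1}Ax\,\mathrm dz+y(1)^*Q_1x(1)-y(0)^*Q_0x(0)$. All constants below are independent of $\varepsilon$ and $\delta$.

*A priori bound.* Define

$$
\mathcal E=\|x'\|^2+\sum_i\int\kappa_i|f_i'|^2\,\mathrm d\theta+\frac1\varepsilon\sum_i\int_{\theta>\Theta}\rho_i|f_i|^2\,\mathrm d\theta .
$$

Agmon's inequality gives $\|x\|_\infty^2\le C(1+\mathcal E^{1/2})$. On each plateau of component $i$, we have $\kappa_i\ge\gamma_i/\varepsilon$, so the oscillation of $f_i$ there is at most $C(\varepsilon\mathcal E)^{1/2}$. In particular, $|f_i|^2\le2\|x\|_\infty^2+C\varepsilon\mathcal E$ on $L_i$. On each cell of component $i$, (8) gives $\int|f_i|^2\le C$.

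Take $(y,g)=(x,f)$ in (9). In view of the support of $H$,

$$
|s+\mathcal E|\le C\big(1+\mathcal E^{1/2}+\varepsilon\mathcal E\big).
$$

Since $\operatorname{Re}s\ge-\omega$, both $\mathcal E$ and $s$ are bounded.

Pass to a subsequence such that $s\to s_*\in\Pi$ and $x\to x_*$, weakly in $H^1$ and uniformly. We may also assume that $f_i$ converges uniformly to a constant on each of its plateaus. On $L_i$, this constant is $x_{*,i}(1)$. On $I_k$, call it $\xi_k$, so that $\xi_0=x_{*,1}(1)$.

*The limit is nonzero.* The region $\theta>\Theta$ contributes at most $\varepsilon\mathcal E$ to (8). For $\theta\le\Theta$, let $\theta_0$ be a nearest point in a plateau of component $i$. Between $\theta_0$ and $\theta$, we have $\psi_i\ge\psi_i(\theta)$. The Cauchy-Schwarz inequality and (7) therefore give

$$
\rho_i(\theta)|f_i(\theta)|^2\le2\rho_i(\theta)\Big(|f_i(\theta_0)|^2+\mathcal E\Big|\int_{\theta_0}^\theta\kappa_i^{-1}\Big|\Big)\le C\varepsilon^{1-\psi_i(\theta)}+C\varepsilon^2 .
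$$

Outside the cells of component $i$, we have $\psi_i<1$. By dominated convergence, the integral of $\rho_i|f_i|^2$ over that set tends to zero. Hence

$$
\|\Lambda^{-1/2}x_*\|^2+\sum_{k=1}^m\mu_k|\xi_k|^2=1 .
$$

*The limit is an eigenvector.* For a plateau $P$ of component $i$, we have $\kappa_i=\gamma_i\varepsilon^3$ on the support of $g_P'$. Thus $\int\kappa_if_i'g_P'=O(\varepsilon^{3/2})$.

First take an arbitrary $y\in H^1$ and $g_i=y_i(1)g_{L_i}$ in (9). In the limit,

$$
\int_0^1\big(s_*y^*\Lambda^{-1}x_*+y'^*x_*'\big)\mathrm dz=\ell(x_*,y)+y(1)^*\big(Kx_*(1)+\mathrm e_1F_{01}\xi_1\big).
$$

Next take $y=0$ and $g=\mathrm e_{i_k}g_{I_k}$ with $k\ge1$. This yields

$$
s_*\mu_k\xi_k=\mu_k\sum_lF_{kl}\xi_l .
$$

These are the eigenvalue equations of (1), (4). Since $s_*\in\Pi$, they contradict Lemma 3. ∎

In particular, two uncoupled copies of (3) can be stabilized by one common layer for every $a$, although neither copy can be stabilized by a scalar layer.

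*Remark 1.* The set of $\omega$-stabilizing $B$ is open with respect to the $L_1$ norm. Indeed, let $B_j\to B$ in $L_1$, and suppose that each $B_j$ produces an eigenvalue in $\Pi$. The energy identity bounds the normalized eigenpairs in $\mathbb C\times H^1$, and a subsequence converges to an eigenpair for $B$. Hence $B$ in Theorem 1 may be chosen smooth with compact support, or piecewise constant, with the same bound. A finite stack of homogeneous slabs is therefore enough.

## IV. THE COST OF A THIN EXTENSION

The factor $\delta^{-2}$ in Theorem 1 is what parabolic scaling suggests. We now show that the squared logarithm is also needed. With weaker reaction, a thin layer acts like a static boundary condition.

### A. Lower Bound

A static boundary condition has the form $E\binom{x(1)}{u}=0$, with $E\in\mathbb R^{n\times2n}$ of rank $n$. Its eigenvalues are the zeros of

$$
\Delta_E(s)=\det\Big(E\tbinom{N(s)}{D(s)}\Big).
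$$

Adapting a notion of Brockett and Byrnes [17], we call the plant *nondegenerate* if no $\Delta_E$ is constant. For such a plant, set

$$
\omega_0=\sup_E\ \inf\{-\operatorname{Re}s:\Delta_E(s)=0\}.
$$

Then $\omega_0<\infty$. To see this, restrict $E$ to the compact set of matrices with orthonormal rows. Each $\Delta_E$ is nonconstant and of order at most $1/2$, so it has a zero by Hadamard's theorem. By Hurwitz's theorem, the infimum is locally bounded above as a function of $E$.

**Theorem 2 (Optimal order).** *Let $n\ge2$, let the plant be nondegenerate, and let $\omega>\max(\omega_0,0)$. Let $\mathcal B(\delta)$ be the infimum of $\|\bar\Lambda^{-1}B\|_\infty$ over all $\omega$-stabilizing extensions of length $\delta$. Then*

$$
\frac14\le\liminf_{\delta\to0}\frac{\delta^2\mathcal B(\delta)}{\ln^2(1/\delta)}\le\limsup_{\delta\to0}\frac{\delta^2\mathcal B(\delta)}{\ln^2(1/\delta)}<\infty .
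$$

*Proof.* The upper bound is Theorem 1. If the lower bound fails, there are $\eta\in(0,1/2)$ and $\omega$-stabilizing extensions along a sequence $\delta\to0$ with

$$
\|\bar\Lambda^{-1}B\|_\infty\le r^2,\qquad r:=\eta\,\delta^{-1}\ln(1/\delta)\ge1 .
$$

In the variables $(w,w'/r)$, the equation $\bar\Lambda w''=(sI-B)w$ has the coefficient matrix $M_0+M_1$, where

$$
M_0=\begin{pmatrix}0&rI\\-r^{-1}\bar\Lambda^{-1}B&0\end{pmatrix},\qquad
M_1=\begin{pmatrix}0&0\\sr^{-1}\bar\Lambda^{-1}&0\end{pmatrix}.
$$

Let $U_s(z)$ be its fundamental matrix with $U_s(1)=I$. Since $|M_0|\le r$, we have $|U_0^{\pm1}|\le e^{r\delta}=\delta^{-\eta}$. The matrix $W=U_0^{-1}U_s$ solves $W'=U_0^{-1}M_1U_0W$. Hence

$$
|W(1+\delta)-I|\le\exp\big(C|s|\delta^{1-2\eta}/r\big)-1 .
$$

Let $T(s)$ map $(w,\Gamma w')$ at $z=1$ to the same pair at $z=1+\delta$. Undoing the scaling costs at most a factor $Cr$, so

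$$
T(0)^{-1}T(s)=I+O(\delta^{1-2\eta}),
$$

locally uniformly in $s$.

Let $E_\delta$ be a real matrix whose rows are an orthonormal basis of the row space of $(0\ \ I)T(0)$. The eigenvalues of (1), (2) are the zeros of

$$
\det\Big(E_\delta T(0)^{-1}T(s)\tbinom{N(s)}{D(s)}\Big).
$$

Along a subsequence, $E_\delta\to E$, and these functions converge locally uniformly to $\Delta_E\not\equiv0$. Since $\omega>\omega_0$, the limit has a zero with $\operatorname{Re}s>-\omega$. By Hurwitz's theorem, so do the approximating functions for small $\delta$. This contradicts $\omega$-stability. ∎

### B. Nondegenerate Plants

The hypothesis of Theorem 2 holds for almost all constant-coefficient plants of the class considered in [5].

**Proposition 1.** *Let $n\ge2$, and let $\Lambda$ be constant with distinct entries. For all constant $A$ outside a proper algebraic subset of $\mathbb R^{n\times n}$, and for all $Q_0,Q_1$, the plant is nondegenerate.*

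*Proof.* Put $S(s)=\Lambda^{-1}(sI-A)$. We impose two Zariski-open conditions on $A$:

(a) The projective closure of the curve $\det(\tau I-S(s))=0$ is smooth, and hence irreducible.

(b) The zeros of $\det S(s)$ are simple, and at each of them $S(s)$ has distinct eigenvalues.

The cyclic shift matrix satisfies (a), because its curve is $\prod_i(\lambda_i\tau-s)=\pm1$ with distinct $\lambda_i$. A generic diagonal matrix satisfies (b). Thus both conditions hold outside a proper algebraic set.

Suppose that some $\Delta_E$ is constant. Absorbing $Q_1$, write

$$
\Delta_E=\det\big(E_0X(1,s)+E_1X'(1,s)\big),\qquad \operatorname{rank}(E_0\ \ E_1)=n.
$$

As $s\to+\infty$, the matrix $S$ has distinct positive eigenvalues $\tau_i\sim s/\lambda_i$ with eigenvectors $v_i\to\mathrm e_i$. With $J_\pm=I\pm S^{-1/2}Q_0$ and $Z=e^{-\sqrt S}J_-J_+^{-1}e^{-\sqrt S}$, we have

$$
X(1,s)=\tfrac12(I+Z)e^{\sqrt S}J_+,\qquad X'(1,s)=\tfrac12\sqrt S\,(I-Z)e^{\sqrt S}J_+ .
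$$

Here $Z$ decays and $\det(e^{\sqrt S}J_+)$ grows exponentially in $\sqrt s$. It follows that $\det(E_0+E_1\sqrt S)$ decays exponentially in $\sqrt s$. Being algebraic, it vanishes identically. Therefore,

$$
\det\big[(E_0+\sqrt{\tau_1}E_1)v_1,\dots,(E_0+\sqrt{\tau_n}E_1)v_n\big]\equiv0. \tag{10}
$$

By (a), analytic continuation permutes the $\tau_i$ and their eigenlines transitively. By (b), a small loop around a zero of $\det S$ fixes all of them and changes the sign of exactly one $\sqrt{\tau_i}$. Hence (10) holds for every choice of signs. By multilinearity,

$$
\det[E_{j_1}v_1,\dots,E_{j_n}v_n]\equiv0\qquad\text{for all }j\in\{0,1\}^n .
$$

Rado's theorem [18] states that finite sets of vectors $\mathcal V_1,\dots,\mathcal V_n$ have linearly independent representatives if and only if $\dim\operatorname{span}\bigcup_{i\in J}\mathcal V_i\ge|J|$ for all $J$. Apply it over the field $\mathbb C(s,\tau_1,\dots,\tau_n)$, in which the entries of the $v_i$ can be chosen. It shows that

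$$
\varphi(J)=|J|-\dim\operatorname{span}\{E_0v_i,E_1v_i:i\in J\}
$$

has a positive maximum. Since $\varphi$ is supermodular, the union of its maximizers is a maximizer. This union is nonempty and invariant under a transitive group, so it equals $\{1,\dots,n\}$. As the $v_i$ form a basis, we obtain $\operatorname{rank}(E_0\ \ E_1)<n$, a contradiction. ∎

## V. APPROXIMATE DECOUPLING

We now add a source term $R(z)v(t)$ to the differential equation in (2), with a reference input $v(t)\in\mathbb R^n$ and a real bounded profile $R$. Let $G(s)$ be the transfer matrix from $v$ to $x(0,t)$.

Call an $n\times n$ matrix function $G_*$ *admissible* if it is continuous on $\operatorname{Re}s\ge0$, holomorphic inside, real for real $s$, and tends to zero at infinity. The diagonal transfer matrices of the stable decoupled target systems in [5] are admissible by Lemma 1.

**Theorem 3 (Approximate model matching).** *Let $n\ge2$. For every admissible $G_*$ and all $\omega,\delta,\eta>0$, there are $B$ and $R$ such that (1), (2) is $\omega$-stable and*

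$$
\sup_{\operatorname{Re}s\ge0}|G(s)-G_*(s)|<\eta .
$$

*Proof.* The first half of the layer will stabilize the plant, and the second half will act as a prefilter.

*Choice of the prefilter.* Put $z_1=1+\delta/2$, and choose $B$ on $(1,z_1)$ by Theorem 1 for the length $\delta/2$. Let $N_1(s)$ and $D_1(s)$ map $x(0)$ to $w(z_1)$ and $\Gamma w'(z_1)$. They are entire and bounded by $Ce^{C\sqrt{|s|}}$, and $D_1$ is invertible on $\Pi$. Lemma 1 holds for $(N_1,D_1)$ with the same proof, now using the energy identity on $(0,z_1)$. In particular, $D_1^{-1}$ is bounded on $\Pi$.

As $\tau\downarrow0$, the functions $G_\tau=e^{-\tau(s+1)^{3/4}}G_*$ tend to $G_*$ uniformly on $\operatorname{Re}s\ge0$. Each $D_1G_\tau$ is admissible. It is therefore a uniform limit of real polynomials in $1/(s+\omega+2)$ without constant term. Approximating the powers by divided differences, we obtain real matrices $P_k$ and numbers $p_k\ge\omega+1$ such that

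$$
P(s)=\sum_{k=1}^{m'}\frac{P_k}{s+p_k},\qquad \sup_{\operatorname{Re}s\ge0}|D_1^{-1}P-G_*|<\frac\eta2 .
$$

*Realization.* On the second half, use $\theta=(z-z_1)/\varepsilon$ with a new small $\varepsilon$. Give every component the lead $[0,1]$ and the cells $[2k,2k+1]$, $1\le k\le m'$. Define $\psi_i$, $\Phi$, $\rho_i$, $\kappa_i$ and the cutoffs as in Section III-C. Let $p(\theta)=p_k$ at distance less than $1/2$ from the $k$th cell, and $p(\theta)=\omega+1$ elsewhere. Set

$$
B=-\bar\Lambda\Phi^{-1}\partial_z^2\Phi-pI .
$$

In the variables $f=\Phi^{-1}w$, component $i$ is governed by the operator $-\mathcal L_i$, where

$$
\mathcal L_if=-\rho_i^{-1}(\kappa_if')'+pf .
$$

With $f(0)=0$ and the outer Neumann condition, $\mathcal L_i$ is self-adjoint in $L_2(\rho_i\,\mathrm d\theta)$, has compact resolvent, and satisfies $\mathcal L_i\ge\omega+1$.

The cutoff $g$ of the $k$th cell has norm bounded away from zero. Moreover, $(\mathcal L_i-p_k)g=-\rho_i^{-1}\kappa_ig''$ has squared norm $O(\varepsilon^{-5}\varepsilon^6)=O(\varepsilon)$. Hence $\mathcal L_i$ has an eigenvalue $p_{ik}\to p_k$. Let $\varphi_{ik}$ be a real eigenfunction. Its derivative at $0$ is nonzero, so we may normalize it by $(\kappa_i\varphi_{ik}')(0)=1$.

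Put $R=0$ on the first half and

$$
\mathrm e_i^\top R=\Phi_{ii}\sum_k\varphi_{ik}\,\mathrm e_i^\top P_k
$$

on the second half. For $s\in\Pi$, the second half then imposes

$$
\Gamma w'(z_1)=P_\varepsilon(s)v-Y_\varepsilon(s)w(z_1),\qquad P_\varepsilon(s)=\sum_k\operatorname{diag}_i\Big(\frac1{s+p_{ik}}\Big)P_k .
$$

Clearly, $P_\varepsilon\to P$ uniformly on $\operatorname{Re}s\ge0$. The matrix $Y_\varepsilon$ is diagonal with entries $Y_i=-(\kappa_if')(0)$, where $f$ solves $(\kappa_if')'=(s+p)\rho_if$ with $f(0)=1$ and the outer Neumann condition.

*The load $Y_\varepsilon$ is negligible.* For every $g\in H^1$ with $g(0)=1$,

$$
Y_i=\int\big(\kappa_if'\bar g'+(s+p)\rho_if\bar g\big)\,\mathrm d\theta .
$$

Write $\|f\|_1^2=\int(\kappa_i|f'|^2+\rho_i|f|^2)\,\mathrm d\theta$. The choice $g=f$ shows that $Y_i=a+b(s+\omega)$ with $a\ge\|f\|_1^2$ and $b\ge0$. The cutoff $g$ of the lead satisfies $\|g\|_1^2=O(\varepsilon)$. Therefore,

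$$
\|f\|_1^2\le|Y_i|\le C(1+|s|)\sqrt\varepsilon\,\|f\|_1,
$$

and so $|Y_i|\le C(1+|s|)^2\varepsilon$.

Thus $D_1+Y_\varepsilon N_1\to D_1$ uniformly on compact subsets of $\Pi$. For large $|s|$, Lemma 1 shows that $D_1+Y_\varepsilon N_1$ is invertible with inverse of size $O(|s|^{-1/2})$, uniformly in $\varepsilon$. For small $\varepsilon$, this matrix is therefore invertible on all of $\Pi$, which means that the system is $\omega$-stable. The same two facts give

$$
G=(D_1+Y_\varepsilon N_1)^{-1}P_\varepsilon\longrightarrow D_1^{-1}P
$$

uniformly on $\operatorname{Re}s\ge0$. ∎

## VI. CONCLUDING REMARKS

For two or more components, a dynamic extension alone stabilizes every plant (1) at any rate. It needs no measurement inside the plant, no integral kernel and no change of the prescribed diffusion coefficients. With a distributed reference input, it also reproduces a decoupled transfer matrix up to any tolerance.

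The results have limitations. The decoupling is approximate, whereas that of [5] is exact and uses a boundary input. The threshold $\varepsilon_0$ comes from a compactness argument and is not explicit. The reaction coefficients are large, and Theorem 2 shows that this cannot be avoided for thin layers under its hypotheses. It remains open whether a sufficiently long extension can decouple exactly, and whether Theorem 1 has an analog in several space dimensions.

## REFERENCES

[1] A. Baccoli, A. Pisano, and Y. Orlov, "Boundary control of coupled reaction-diffusion processes with constant parameters," *Automatica*, vol. 54, 2015.

[2] R. Vazquez and M. Krstic, "Boundary control of coupled reaction-advection-diffusion systems with spatially-varying coefficients," *IEEE Trans. Autom. Control*, vol. 62, 2017.

[3] J. Deutscher and S. Kerschbaum, "Backstepping control of coupled linear parabolic PIDEs with spatially varying coefficients," *IEEE Trans. Autom. Control*, vol. 63, 2018.

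[4] N. Gehring, J. Deutscher, and A. Irscheid, "Using dynamic extensions for the backstepping control of hyperbolic systems," 2025.

[5] N. Gehring, B. Schwämmle, A. Irscheid, and J. Deutscher, "Backstepping design of dynamic state feedback controllers for parabolic systems," arXiv preprint, Sep. 2026.

[6] V. Barbu and G. Wang, "Internal stabilization of semilinear parabolic systems," *J. Math. Anal. Appl.*, vol. 285, 2003.

[7] A. Patel and M. Biswas, "Finite-dimensional internal stabilization of steady states of the Gray-Scott system," arXiv:2611.29261, 2026.

[8] J.-M. Wang, B. Ren, and M. Krstic, "Stabilization and Gevrey regularity of a Schrödinger equation in boundary feedback with a heat equation," *IEEE Trans. Autom. Control*, vol. 57, 2012.

[9] J.-M. Wang, L.-L. Su, and H.-X. Li, "Control of a reaction-diffusion PDE cascaded with a heat equation," in *Proc. Amer. Control Conf.*, 2013.

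[10] R. F. Curtain, "Finite dimensional compensators for parabolic distributed systems with unbounded control and observation," *SIAM J. Control Optim.*, vol. 22, 1984.

[11] M. Fkirine and L. Paunonen, "Dynamic stabilisation of boundary control systems," arXiv:2605.28189, 2026.

[12] F. M. Brasch and J. B. Pearson, "Pole placement using dynamic compensators," *IEEE Trans. Autom. Control*, vol. 15, 1970.

[13] M. Vidyasagar, *Control System Synthesis: A Factorization Approach*. MIT Press, 1985.

[14] G. Fusco, "A system of ODE which has the same attractor as a scalar parabolic PDE," *J. Differential Equations*, vol. 69, 1987.

[15] A. N. Carvalho and A. L. Pereira, "A scalar parabolic equation whose asymptotic behavior is dictated by a system of ordinary differential equations," *J. Differential Equations*, vol. 112, 1994.

[16] K. Hoffman, *Banach Spaces of Analytic Functions*. Prentice-Hall, 1962, ch. 6.

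[17] R. W. Brockett and C. I. Byrnes, "Multivariable Nyquist criteria, root loci, and pole placement: A geometric viewpoint," *IEEE Trans. Autom. Control*, vol. 26, 1981.

[18] R. Rado, "A theorem on independence relations," *Quart. J. Math.*, vol. 13, 1942.
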